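# Learning sequential hybrid automata

Claude

*Autonomous unpublished manuscript*

**Abstract** A real-time automaton has one clock whose rate and resets are known. We study exact learning when the continuous dynamics is hidden altogether. A sequential hybrid automaton has $k$ real variables. Each location lets one of them evolve at a rational rate of either sign, and transitions compare variables with thresholds and reset them to constants. We prove that, for every fixed $k$, deterministic automata of this kind are learnable in polynomial time from membership and equivalence queries in continuous-time semantics. All numbers are in binary, the learner never observes a variable, and its hypotheses belong to the same class. Under a standard cryptographic assumption, the result fails in discrete-time semantics, even for $k=1$. It also fails if equality guards are allowed, if two variables evolve together, or if $k$ is unbounded.

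**Keywords** automaton learning, active learning, hybrid automata, stopwatches, real-time automata

## 1 Introduction

Angluin's $L^*$ algorithm [1] identifies a finite automaton in polynomial time by asking a teacher membership and equivalence queries. An, Wang, Zhan, Zhan and Zhang [2] extended it to deterministic real-time automata (RTAs), in both continuous and discrete time. The clock of an RTA always equals the last delay. Its value can therefore be read from the input, and methods for symbolic automata [3, 4] apply.

Many real-time systems depend on quantities that cannot be read from the input. The execution time of a preempted task stops and later resumes. A buffer fills and drains at speeds that depend on the mode. The usual models for such systems are linear hybrid automata [5]. Their learner must discover which variable evolves, at what rate, and when it is reset, together with the locations and guards.

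We solve this problem when one variable evolves at a time, as the execution times of tasks on one processor do. We call these automata *sequential*. The results are as follows.

- A deterministic sequential hybrid automaton $\mathcal A$ with $k$ variables and threshold guards is exactly learnable in time $(m|\mathcal A|)^{O(k)}$, where $m$ is the size of the largest counterexample (Theorems 1 and 2).
- With arbitrary interval guards and fixed $k$, the language is learnable in polynomial time up to its boundary, which has measure zero (Corollary 2).
- Exact learning is cryptographically hard in discrete time, with equality guards, with two variables evolving together, or with unbounded $k$ (Theorem 3). The two semantics that behave alike for RTAs thus separate once rates are hidden.

The algorithm has three main ingredients. First, a state is represented by a family of words whose parameters steer the hidden variables (Subsection 3.1). Second, small perturbations at a boundary of the language reveal which parameter steers the running variable, and at what relative rate (Subsection 3.2). These measurements are repeated before a new state is admitted (Subsection 3.4). Third, thresholds are found by counting. If too many states appear, then a frequently used interval contains an unknown threshold, and the learner splits it (Subsection 3.5).

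**Related work.** Even for one clock of rate one, the bounds in [6–8] are exponential when resets are hidden. The algorithms of Waga [9] and of Teng, Zhang and An [10] cover all deterministic timed automata, a class incomparable with ours, and are also exponential. Mealy machines with one timer are efficiently learnable [11], with the help of visible timeouts. Methods for hybrid automata, such as [12, 13], fit approximate models to observed trajectories. We know of no earlier polynomial-time exact learner for automata with hidden rates.

The model is close to interrupt timed automata [14] and to controlled timed automata [15] with one clock per colour. Sets of timed words serve as states in [9]. We use the counterexample decomposition of Rivest and Schapire [16], and take new states from prefixes of counterexamples as Kearns and Vazirani do [17]. Baum [18] measured hyperplanes by bisection. Our lower bounds use the repeated inputs of Pitt and Warmuth [19] and the idea of Angluin and Kharitonov [20] of rejecting inconsistent repetitions.

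**Structure.** Section 2 defines the model. Section 3 gives the algorithm and Section 4 its complexity. Section 5 contains the corollaries and lower bounds, and Section 6 concludes.

## 2 Preliminaries

Fix a finite alphabet $\Sigma$. A *word* is a finite sequence of letters and non-negative real delays, and $\epsilon$ is the empty sequence. Adjacent delays are added, and a final delay does not affect acceptance. Every word thus denotes a timed word $(\sigma_1,t_1)\cdots(\sigma_l,t_l)=t_1\sigma_1\cdots t_l\sigma_l$. In discrete-time semantics delays are integers. Unless stated otherwise, time is continuous.

### 2.1 Learning with queries

Let $f$ be the indicator function of the target language. A membership query returns $f(w)$. An equivalence query either accepts a hypothesis or returns a timed word that it misclassifies. Delays in queries and counterexamples are rationals written in binary.

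A learner runs in *polynomial time* if, at every moment, its running time is polynomial in the encoding length $|\mathcal A|$ of the target and in $m$. Here $m\ge2$ bounds the encoding lengths of the counterexamples received so far. Our learner knows only $\Sigma$ and $k$.

We use two standard facts. Distinct fractions with denominators at most $M$ differ by at least $1/M^2$. A fraction of least denominator in a rational interval is computable in polynomial time by continued fractions [21].

### 2.2 Sequential hybrid automata

**Definition 1** ($k$-SHA). A deterministic sequential hybrid automaton with variables $x_1,\dots,x_k$ is a tuple $\mathcal A=(Q,\Sigma,\Delta,q_0,F,\iota,r)$, where

- $Q$ is a finite set of locations, $q_0$ is initial, and $F\subseteq Q$ is accepting;
- $x_{\iota(q)}$ is the *running variable* of location $q$, and $r(q)\in\mathbb Q$ is its rate;
- each of the finitely many transitions in $\Delta$ has a source, a letter, a guard and a target, and resets some variables to rational constants;
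- a guard is a conjunction of atoms $x_j\ge c$ and $x_j<c$ with $c\in\mathbb Q$;
- transitions with the same source and letter have disjoint guards.

A *configuration* is a location with a valuation, initially $(q_0,0)$. A delay $t$ in $q$ adds $r(q)t$ to the running variable and leaves the others unchanged. A letter fires the enabled transition. If there is none, the automaton enters a rejecting sink of rate zero, which we count in $Q$. A word is accepted if it leads to $F$.

An RTA with left-closed, right-open guards is the case of one variable of rate one that is always reset.

**Example 1.** A tank fills at rate $3$ until the letter $\mathsf{drain}$, after which the rate is $-2$. The letter $\mathsf{stop}$ then leads to acceptance if the level is at least $6$. The language consists of the words $(\mathsf{drain},t_1)(\mathsf{stop},t_2)$ with $3t_1-2t_2\ge6$. No timed automaton recognizes it.

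Multiplying all rates and constants by a common denominator preserves the language, so we assume that those of the target are integers. Let $C$ consist of $0$ and all guard and reset constants. An integer $n\ge\max(2,k,|\Sigma|)$ is *valid* if $|Q|,|C|\le n$ and all rates and constants have absolute value at most $M=2^n$. The least valid $n$ is $O(|\mathcal A|)$.

**Lemma 1.** Let $N$ be a positive integer. Suppose that the entries of a valuation $x$ and the delays of a word $v$ are multiples of $1/N$. If $0\le x'_j-x_j<1/N$ for all $j$, then $v$ is accepted from $(q,x)$ if and only if it is accepted from $(q,x')$.

*Proof.* Every atom has the same truth value at $x$ and $x'$. The assumptions on $x$ and $x'$ are preserved by resets and by the delays of $v$. ∎

## 3 Learning sequential hybrid automata

The learner works with a guess $n$, which it doubles when necessary. All procedures are defined for every guess. Statements about the structure of the target assume that $n$ is valid.

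### 3.1 Cells and scripts

The scale and origin of a variable cannot be observed. The learner will measure a variable from its last reset value, in units of the first speed at which the learner moves it.

Accordingly, a *frame* is a pair $(\rho,\xi)$ with $\rho=|r(q)|>0$ for some $q$, and $\xi\in C$. It represents the value $\rho z+\xi$ by the coordinate $z$. In these coordinates all thresholds belong to
$$D=\{(c-\xi)/\rho : c\in C,\ (\rho,\xi)\text{ a frame}\}.$$
This unknown set has at most $n^3$ elements. They lie in $[-2M,2M]$ and have denominators at most $M$.

The learner keeps a finite set $K\subseteq[-2M,2M]$ of rationals containing $-2M$, $0$ and $2M$. It cuts $\mathbb R$ into *cells*: the intervals $[\kappa,\kappa')$ between consecutive points of $K$, together with $(-\infty,-2M)$ and $[2M,\infty)$. A cell is *pure* if its interior contains no point of $D$.

The *base point* $b(J)$ of a cell is its left endpoint, or $-2M-1$ for the leftmost cell. We also put $b(\{0\})=0$. A *box* is a product $J_1\times\dots\times J_k$ in which each $J_i$ is a cell or $\{0\}$. Index $i$ is *free* if $J_i=\{0\}$.

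**Definition 2** (Script). A script $\pi$ is a sequence of instructions, and it has a box $B(\pi)$. The empty script has box $\{0\}^k$. The following instructions apply to a box $J_1\times\dots\times J_k$.

- A letter $\sigma$ leaves the box unchanged.
- $\mathrm{drop}(i)$, for $i$ not free, replaces $J_i$ by $\{0\}$.
- $\mathrm{move}(i,s,J)$ replaces $J_i$ by a cell $J\ne J_i$. Here $s$ is a nonzero rational with $(z-b(J_i))/s\ge0$ for all $z\in J$. If $i$ is free, we require $s=\pm1$.

A script is *pure* if the cells of all its moves are pure.

A move on a free index opens a *thread*. Later moves on that index belong to the same thread, until a drop closes it. An *assignment* $z$ gives each thread $\theta$, open or closed, a value $z_\theta$ in the cell of its last move.

The word $W_\pi[z]$ is obtained from $\pi$ by keeping the letters, erasing the drops and replacing the moves by delays. A move of thread $\theta$ from $J_i$ to $J$ with rate $s$ becomes $(z_\theta-b(J_i))/s$ if it is the last move of $\theta$, and $(b(J)-b(J_i))/s$ otherwise.

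For $y\in B(\pi)$, we write $W_\pi(y)$ for the word in which the open thread of index $i$ has value $y_i$ and each closed thread has the base point of its last cell. For an instruction $\gamma$ and $y\in B(\pi\gamma)$,
$$W_{\pi\gamma}(y)=W_\pi(y^-)\,e. \tag{1}$$
For a letter, $y^-=y$ and $e$ is that letter. Otherwise $y^-=y[i:=b(J_i)]$, with $e=\epsilon$ for a drop and $e=(y_i-b(J_i))/s$ for a move. In particular, $y^-$ and $e$ depend on $\pi$ only through its box.

**Definition 3** (Tame script). A script $\pi$ is *tame* if all words $W_\pi[z]$ lead to the same location $q$, and the final value of each target variable, as a function of $z$, is either a constant in $C$ or $\rho z_\theta+\xi$ for a thread $\theta$ and a frame $(\rho,\xi)$. In the second case $\theta$ *holds* the variable with slope $\rho$. No thread may hold two variables.

After such a script, $\mathrm{move}(i,s,J)$ is *honest* in either of two cases:

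- $i$ is not free, its thread holds the running variable of $q$ with slope $\rho$, and $r(q)=\rho s$;
- $i$ is free, no thread holds the running variable of $q$, and $s=\operatorname{sign}r(q)$.

**Lemma 2.** (a) The empty script is tame. If $\pi$ is tame and pure, and $\gamma$ is a letter, a drop or an honest move, then $\pi\gamma$ is tame.

(b) The tame scripts with a given box fall into at most
$$T=n\big(n+n^2(k+|K|+1)\big)^k$$
classes, such that $W_\pi(y)$ and $W_{\pi'}(y)$ lead to the same configuration for all $y$ whenever $\pi$ and $\pi'$ are in the same class.

*Proof.* (a) The empty script is tame because $0\in C$. A drop does not change the words $W_\pi[z]$.

Let $\gamma$ be a letter. For a variable held by $\theta$, the atom $\rho z_\theta+\xi\ge c$ says $z_\theta\ge d$ for some $d\in D$. Its truth value is constant on a pure cell. Hence all assignments take the same transition, or all enter the sink. The reset variables become constants in $C$.

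An honest move on an open thread gives the running variable the value
$$\rho\, b(J_i)+\xi+r(q)\,(z_\theta-b(J_i))/s=\rho z_\theta+\xi.$$
An honest move on a free index changes it from a constant $c\in C$ to $|r(q)|z_\theta+c$. In both cases the other variables keep their expressions.

(b) Classify a script by its location and by the following data for each variable: either its constant, or its frame together with the index of the open thread or the last cell of the closed thread that holds it. There are at most $n^2$ frames and $|K|+1$ cells. ∎

### 3.2 Membership query and rate measurement

The *probe* receives a script $\pi$ and rational data $y\in B(\pi)$, $t>0$ and $v$ with
$$f(W_\pi(y)\,t\,v)\ne f(W_\pi(y)\,v).$$

**Locating a boundary.** Let $N_0$ be the least common denominator of $K$, $y$, $t$ and the delays of $v$. Put $\varphi(t')=f(W_\pi(y)\,t'\,v)$. By bisection, find $[t_1,t_2]\subseteq[0,t]$ of length less than $1/(N_0M^2)$ with $\varphi(t_1)\ne\varphi(t_2)$.

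This interval contains at most one number $t^*=j/(N_0p)$ with integers $j$ and $1\le p\le M$. If it contains none, the probe fails. Otherwise put $N=N_0p$, and put $\eta=1$ if $\varphi(t^*)=\varphi(t_2)$ and $\eta=-1$ otherwise. Note that $\eta=1$ implies $t^*>t_1$, so that $t^*\ge1/N$. We call $E=(y,t^*,v,\eta,N)$ an *experiment*.

**Measuring the rate.** This stage can be run with $E$ on any script $\pi$ having the same box. Let $z$ be the assignment with $W_\pi[z]=W_\pi(y)$ described above, and let $\delta=1/(4NM^2)$. For a thread $\theta$, obtain $z^\theta$ by adding $\delta$ to $z_\theta$. Put $z^\varnothing=z$. For $0\le\mu\le2M$ define
$$X_\pi(\theta,\mu)=f\big(W_\pi[z^\theta]\ (t^*-\eta\delta\mu)\ v\big).$$
The displayed delay is non-negative. Also $z^\theta$ is an assignment, since $z_\theta$ and the points of $K$ are multiples of $1/N$ and cells are open on the right.

The stage proceeds as follows.

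1. Ask $\alpha=X_\pi(\varnothing,0)$ and $X_\pi(\varnothing,1/M)$. Fail if they are equal.
2. Ask $X_\pi(\theta,1/M)$ for each open thread. If no answer equals $\alpha$, return *fresh*.
3. Otherwise take the least index $i$ whose thread $\theta$ gives $\alpha$. Bisect $[1/M,2M]$, keeping the upper half when $X_\pi(\theta,\mu)=\alpha$ at the midpoint, until the length is less than $1/M^2$.
4. If the final interval contains a fraction $\mu^*$ with numerator and denominator in $\{1,\dots,M\}$, return $(i,\eta/\mu^*)$. Otherwise fail.

**Lemma 3.** Let $\pi$ be tame, ending in a location with running variable $x$ and rate $r$.

(a) A probe of $\pi$ produces an experiment and passes step 1.

(b) Suppose that $\pi$ passes step 1 with an experiment produced from any script with the same box. Then $\eta=\operatorname{sign}r$, and a thread $\theta$, open or closed, holds $x$ if and only if $X_\pi(\theta,1/M)=\alpha$. The measurement returns $(i,r/\rho)$ if the open thread of index $i$ holds $x$ with slope $\rho$. It returns *fresh* if no open thread holds $x$.

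*Proof.* (a) After $W_\pi(y)$ all variables are multiples of $1/N_0$. By Lemma 1, $\varphi(t')$ depends only on $\lfloor N_0rt'\rfloor$. Hence $r\ne0$, and $N_0rt'$ is an integer somewhere in $[t_1,t_2]$. Such a point has the form required of $t^*$, so it is unique and equals $t^*$.

Put $j^*=N_0rt^*$. On $[t_1,t_2]$ the floor equals $j^*$ where $r(t'-t^*)\ge0$ and $j^*-1$ elsewhere. These two values give different answers, so $\eta=\operatorname{sign}r$. At $t^*-\eta\delta/M$ the floor is $j^*-1$, and step 1 is passed.

(b) After $W_\pi(y)\,t^*$ all variables are multiples of $1/N$. Compare this configuration with the one after $W_\pi[z^\theta]\,(t^*-\eta\delta\mu)$. By tameness the location is the same. Each variable other than $x$ is raised by an amount in $[0,1/N)$, and $x$ is displaced by
$$d=\delta(\rho_\theta-r\eta\mu),\qquad |d|<1/N.$$
Here $\rho_\theta$ is the slope with which $\theta$ holds $x$, and is zero if $\theta$ does not hold $x$.

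By Lemma 1 the answer is $\alpha$ whenever $d\ge0$, and is one fixed value $\beta$ whenever $d<0$. Passing step 1 forces $r\eta>0$ and $\beta\ne\alpha$. Therefore
$$X_\pi(\theta,\mu)=\alpha\iff\mu\le\rho_\theta/|r|.$$
If $\rho_\theta>0$, the ratio has numerator and denominator in $\{1,\dots,M\}$, and so is at least $1/M$. All the claims follow. ∎

### 3.3 Observation table and hypothesis construction

A *test* $(y,v)$ *separates* two scripts $\pi,\pi'$ with the same box if $f(W_\pi(y)v)\ne f(W_{\pi'}(y)v)$.

**Definition 4** (Observation table). A table has three components.

- A finite set $S$ of scripts, called *states*, contains $\epsilon$.
- Each state has a *mode*: $\mathrm{rest}$, $\mathrm{run}(i,s)$ or $\mathrm{drop}(i)$. A run mode is stored with the experiment that produced it. Only states with no free index may have a drop mode.
- For some triples $(h,\gamma,h')$ with $h,h'\in S$ and $B(h\gamma)=B(h')$, a test separating $h\gamma$ from $h'$ is stored.

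The learner maintains three invariants.

- **(I1)** Distinct states with the same box are separated by some test.
- **(I2)** If $n$ is valid, every pure state is tame.
- **(I3)** Every state has at most $3m$ instructions, of which at most $m$ are moves.

For an instruction $\gamma$, let $\mathrm{next}(h,\gamma)$ be the oldest state $h'$ with box $B(h\gamma)$ such that no test is stored for $(h,\gamma,h')$. It is undefined if there is no such state. Put $\mathrm{next}(h,\epsilon)=h$.

A *step* from $(h,y)$, where $y\in B(h)$, reads an input $e$, issues $\gamma$, and leads to $(\mathrm{next}(h,\gamma),y')$. There are four kinds.

- In any mode, a letter $\sigma$ gives $\gamma=\sigma$ and $y'=y$.
- In mode $\mathrm{rest}$, a delay gives $\gamma=\epsilon$ and $y'=y$.
- In mode $\mathrm{run}(i,s)$, a delay $t$ gives $y'=y[i:=y_i+st]$. Let $J$ be the cell containing $y'_i$. Then $\gamma=\mathrm{move}(i,s,J)$ if this instruction applies to $B(h)$, and $\gamma=\epsilon$ otherwise.
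- In mode $\mathrm{drop}(i)$, the input $\epsilon$ gives $\gamma=\mathrm{drop}(i)$ and $y'=y[i:=0]$.

A run mode on a free index will always have $s=\pm1$. The move therefore fails to apply only if $y_i$ stays in its cell, or if $i$ is free, $s=-1$ and $t=0$. Thus $y'\in B(h\gamma)$ in every case.

The hypothesis $\mathcal H$ starts in $(\epsilon,0)$. On $(\sigma,t)$ it takes a delay step, then a letter step, and then a drop step if the state reached has a drop mode. It rejects if some value of $\mathrm{next}$ is undefined. A state $h$ is accepting if $f(W_h(b_h))=1$, where $b_h$ is the vector of base points of $B(h)$.

The initial state and any state reached by a drop have a free index, so no timed action begins in a drop mode. The steps of a timed action depend only on its first state, its letter and, in a run mode, the cell containing $y_i+st$. Hence $\mathcal H$ is a $k$-SHA. Its locations are the states in rest or run mode, its guards are cells, and its drops are resets to zero.

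A *derivation* is any sequence of steps from $(\epsilon,0)$. Its script is the sequence of instructions issued, and has the same box as its last state.

**Lemma 4.** Suppose that a derivation with script $\pi$ ends in state $h$. For every assignment $z$ of $\pi$, there is a derivation that reads $W_\pi[z]$ and ends in $(h,y)$, where $y$ lists the values of the open threads and is zero at free indices.

*Proof.* Delete the steps that issue $\epsilon$, which do not change the state. Give each move step its delay in $W_\pi[z]$. By induction, a move of $\theta$ from $J_i$ to $J$ starts at $b(J_i)$. It ends at $z_\theta$ if it is the last move of $\theta$, and at $b(J)$ otherwise. It therefore issues the same instruction and reaches the same state as before. ∎

### 3.4 Equivalence query and counterexample processing

A *conflict* consists of a derivation that reads $u$ and ends in $(h,y)$, and a word $v$ with $f(uv)\ne f(W_h(y)v)$.

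**Resolving a conflict.** Let the derivation visit $(h_j,y_j)$ for $0\le j\le l$, with inputs $e_1,\dots,e_l$. The values $f(W_{h_j}(y_j)\,e_{j+1}\cdots e_l\,v)$ differ for $j=0$ and $j=l$. Membership queries therefore locate a step from some $(h,y)$ to $(h',y')$, reading $e$ and issuing $\gamma$, and a word $v'$ with
$$f(W_h(y)\,e\,v')\ne f(W_{h'}(y')\,v').$$
If $(y',v')$ separates $h\gamma$ from $h'$, then $\gamma\ne\epsilon$, and the learner stores this test for $(h,\gamma,h')$. No test was stored there before. Otherwise
$$f(W_h(y)\,e\,v')\ne f(W_{h\gamma}(y')\,v'). \tag{2}$$
This is impossible for a letter step. We say that the mode of $h$ is *refuted*. The learner then changes the mode or *accuses* $h$, according to these rules.

- In mode $\mathrm{rest}$, it probes $h$ with $(y,e,v')$. If the probe fails, it accuses $h$. If the result is $(i,s)$, the mode becomes $\mathrm{run}(i,s)$. If the result is *fresh*, the mode becomes $\mathrm{run}(i,\eta)$ for the least free index $i$, or $\mathrm{drop}(1)$ if no index is free.
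- Mode $\mathrm{drop}(i)$ with $i<k$ becomes $\mathrm{drop}(i+1)$.
- In mode $\mathrm{drop}(k)$ or a run mode, it accuses $h$.

**A counterexample with a complete run.** Suppose that $\mathcal H$ reads the counterexample $w$ and ends in $(h,y)$. If $f(w)\ne f(W_h(y))$, the learner resolves this conflict. Otherwise $f(W_h(y))\ne f(W_h(b_h))$, and it accuses $h$.

**Lemma 5.** If $n$ is valid, an accused state is not tame.

*Proof.* Let $h$ be tame. All words $W_h(y)$ end in the same location, so $f(W_h(y))=f(W_h(b_h))$. By Lemma 3, a probe of $h$ does not fail.

Consider mode $\mathrm{run}(i,s)$. If $i$ is free, the two words in (2) coincide. If it is not, Lemma 3 shows that its thread holds the running variable, with a frame $(\rho,\xi)$ and rate $\rho s$. Both $W_h(y)e$ and $W_{h\gamma}(y')$ then give that variable the value $\rho y'_i+\xi$, and they agree on the location and the other variables. So (2) cannot hold.

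Finally, suppose that $\mathrm{drop}(1),\dots,\mathrm{drop}(k)$ are all refuted. Then the configuration after $W_h(y)$ depends on every $y_i$. The $k$ open threads therefore hold $k$ different variables, one of which is the running variable. By Lemma 3 the probe could not have returned *fresh*, a contradiction. ∎

**A counterexample with an incomplete run.** Suppose that the derivation on $w$ has script $\pi$ and is in state $h$ when it needs an undefined value $\mathrm{next}(h,\gamma)$. The learner considers $\pi\gamma$ as a new state and makes two groups of comparisons.

1. For each state $h'$ with box $B(h\gamma)$, it takes the test $(y,v)$ stored for $(h,\gamma,h')$ and compares $f(W_{\pi\gamma}(y)v)$ with $f(W_{h\gamma}(y)v)$.
2. For each prefix $\pi'\gamma'$ of $\pi\gamma$ ending in a move, let $g$ be the state that issues $\gamma'$. Using the experiment stored with the mode of $g$, it repeats on $\pi'$ every query of the rate measurement of $g$, matching open threads by index, and compares the answers. For each closed thread $\theta$ of $\pi'$, it also compares $X_{\pi'}(\theta,1/M)$ with $X_g(\varnothing,1/M)$.

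If all comparisons agree, the learner adds $\pi\gamma$ to $S$ with mode $\mathrm{rest}$. Otherwise it resolves the conflict supplied by the next lemma.

**Lemma 6.** A disagreement yields a conflict. If there is no disagreement, adding $\pi\gamma$ preserves (I1)–(I3).

*Proof.* By (1), the first group compares $W_\pi(y^-)\,ev$ with $W_h(y^-)\,ev$. Lemma 4 gives a derivation that reads $W_\pi(y^-)$ and ends in $(h,y^-)$, so a disagreement is a conflict.

In the second group, apply Lemma 4 to $W_{\pi'}[z^\theta]$. The derivation ends in $(g,y[i:=y_i+\delta])$ if $\theta$ is the open thread of index $i$, and in $(g,y)$ if $\theta$ is closed or $\theta=\varnothing$. A disagreement is again a conflict, with suffix $(t^*-\eta\delta\mu)\,v$.

Now suppose that all comparisons agree. The first group shows that $\pi\gamma$ is separated from every state with its box. It is therefore new, and (I1) is preserved. Each timed action of $w$ issues at most three instructions, including at most one move, which gives (I3).

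For (I2), assume that $n$ is valid and $\pi\gamma$ is pure. We show by induction that its prefixes are tame. By Lemma 2(a), it suffices to show that a move $\gamma'=\mathrm{move}(i,s,J)$ following a tame prefix $\pi'$ is honest. The measurement has the same answers on $\pi'$ as on $g$. So $\pi'$ passes step 1 and gives the same result, and Lemma 3(b) applies to it.

If $i$ is not free, that result is $(i,s)$, and the move is honest. If $i$ is free, the result is *fresh* and $s=\eta$. Then $s$ is the sign of the rate, and no open thread holds the running variable. For a closed thread $\theta$,
$$X_{\pi'}(\theta,1/M)=X_g(\varnothing,1/M)\ne X_g(\varnothing,0)=X_{\pi'}(\varnothing,0),$$
so $\theta$ does not hold it either. The move is again honest. ∎

This proof does not assume that $g$ is tame. The tameness of a new state depends only on the at most $m$ cells in its own script, which is what makes the next argument possible.

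### 3.5 Learning algorithm

The algorithm works in *phases*, during which $K$ is fixed. A phase ends unsuccessfully in one of two ways, each with a set of *suspect* cells.

- A state is accused. The suspects are the cells of its moves.
- Some box has $2T$ states. The suspects are the cells that occur in at least $T/n^3$ of those states.

**Lemma 7.** There are at most $2mn^3$ suspects. If $n$ is valid, one of them is not pure.

*Proof.* The bound follows from (I3). An accused state is not pure, by Lemma 5 and (I2).

In the second case, (I1), (I2) and Lemma 2(b) show that at most $T$ of the $2T$ states are pure. So at least $T$ of them contain an impure cell. There are at most $|D|\le n^3$ impure cells, and one of them occurs in at least $T/n^3$ of these states. ∎

To *split* a bounded cell of length greater than $1/M^2$, add its midpoint to $K$. A cell of length at most $1/M^2$ has at most one fraction of denominator at most $M$ in its interior. To split it, add that fraction if it exists. Unbounded cells are left unchanged; they are pure when $n$ is valid.

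**Algorithm 1** Learning a sequential hybrid automaton

```
n ← max(2, k, |Σ|)
loop
    M ← 2^n;  K ← {−2M, 0, 2M}
    repeat (3n+2)n³ + 1 times                          // one phase
        S ← {ε};  mode(ε) ← rest;  discard all stored tests
        while no state is accused and every box has fewer than 2T states
            build H and ask an equivalence query       // one round
            if the teacher accepts then return H
            process the counterexample as in Subsection 3.4
        split every suspect cell
    n ← 2n
```

**Theorem 1.** For every target $k$-SHA, Algorithm 1 terminates and returns a $k$-SHA that recognizes the target language. It never doubles a valid guess.

*Proof.* The initial table of a phase satisfies the invariants, and Lemma 6 preserves them. Each unsuccessful round stores a new test, changes a mode, adds a state or accuses a state.

There are at most $(|K|+2)^k$ boxes, so $|S|\le2T(|K|+2)^k$. A state changes its mode at most $k$ times and has at most one run mode. It therefore issues at most $|\Sigma|+k+|K|+1$ different instructions. Hence, for every guess $n$, the number of rounds in a phase is at most
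$$|S|^2(|\Sigma|+k+|K|+1)+(k+1)|S|+1. \tag{3}$$

Let $n$ be valid. By Lemma 7, each unsuccessful phase splits a cell with some $d\in D$ in its interior. For a fixed $d$, this cell initially has length at most $2M$. After $3n+1$ halvings its length is at most $1/M^2$, and the next split puts $d$ into $K$. So there are at most $(3n+2)n^3$ unsuccessful phases, and the teacher accepts a hypothesis before $n$ is doubled. ∎

### 3.6 Illustrative example

We show one probe for Example 1. Suppose that $[4,8)$ is a cell and that $h=\mathrm{move}(1,1,[4,8))\ \mathsf{drain}$ is a state. Its words are $W_h(y)=y\ \mathsf{drain}$, and its thread holds the level with frame $(3,0)$.

The word $4\ \mathsf{drain}\ \mathsf{stop}$ is accepted, while $4\ \mathsf{drain}\ 5\ \mathsf{stop}$ is rejected. This refutes the mode $\mathrm{rest}$. Bisection gives $t^*=3$. The answer at $t^*$ agrees with the answers to its left, so $\eta=-1$.

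The word $(4+\delta)\ \mathsf{drain}\ (3+\delta\mu)\ \mathsf{stop}$ is accepted exactly when $\mu\le3/2$. The mode thus becomes $\mathrm{run}(1,-2/3)$. The hypothesis tracks one third of the level, and it can express the final guard once $2\in K$.

## 4 Complexity

**Theorem 2.** Algorithm 1 runs in time $(m|\mathcal A|)^{O(k)}$. In particular, $k$-SHAs are exactly learnable in polynomial time for every fixed $k$.

*Proof.* By Theorem 1, every guess satisfies $n=O(|\mathcal A|)$. For each guess there are $O(n^4)$ phases, each adding at most $2mn^3$ points to $K$. Thus $|K|=O(mn^7)$. Since $k\le n$, the quantities $T$, $|S|$ and (3) are all $(mn)^{O(k)}$. A round takes time polynomial in $n$, $m$, $|K|$ and the encoding length of the table, so it remains to bound that length.

Points of $K$ have denominators at most $M^2$. Up to sign, the rates in modes have numerators and denominators in $\{1,\dots,M\}$. The product $\Pi$ of all these integers is at most $M^{2|S|}$.

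Each thread value used in a round is a base point, a stored value, or a sum of products of a rate and a delay of the counterexample. It may be raised by $\delta$ at most twice, once in a comparison and once in a probe. Each delay is a delay of the counterexample, a stored delay, a difference of thread values divided by a rate, or a delay generated by an experiment or a probe.

At most one new experiment is created in a round. Its numbers $t^*$, $\delta$ and $\mu$ need an extra denominator $M^{O(1)}$, and the bisection points used to locate $t^*$ are discarded. A common denominator of $K$ and all stored numbers therefore grows by a factor of at most $2^m\Pi^2M^{O(1)}$ per round.

The same description bounds the magnitudes. Thread values are at most $2^{O(m+n)}$ in absolute value, plus $O(1)$ per round. A new delay is at most $2^m$, or at most $2M$ times the bound on thread values, or exceeds an earlier delay by $O(1)$. Finally, the longest stored suffix grows by $O(m)$ symbols per round. All encoding lengths thus remain $(mn)^{O(k)}$. ∎

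The hypotheses need not be minimal. Our bounds on their size and on the number of equivalence queries both depend on $m$.

## 5 Extensions and lower bounds

### 5.1 Sampling and arbitrary guards

Angluin [1] showed that the $j$th equivalence query can be replaced by $O(\varepsilon^{-1}(j+\log\beta^{-1}))$ labelled random examples, giving error at most $\varepsilon$ with probability at least $1-\beta$. Theorem 2 therefore has the following consequence.

**Corollary 1.** Fix $k$. Under any distribution on timed words of encoding length at most $m$, $k$-SHAs are PAC learnable with membership queries in time polynomial in $|\mathcal A|$, $m$, $1/\varepsilon$ and $\log(1/\beta)$.

Now allow all atoms $x_j\bowtie c$ with ${\bowtie}\in\{<,\le,=,\ge,>\}$. This includes all deterministic RTAs. In the spirit of robust semantics [22], call a timed word *stable* if sufficiently small changes of its delays do not change its membership. For each sequence of letters, the unstable words lie in finitely many hyperplanes.

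**Corollary 2.** Fix $k$ and allow these atoms in the target. Suppose that the teacher returns a stable counterexample if there is one, and accepts otherwise. Then a $k$-SHA that agrees with the target on all stable words is learnable in polynomial time.

*Proof.* We use a lexicographic perturbation [23]. Obtain $w^\delta$ from a timed word $w$ by adding $\delta^j$ to its $j$th delay. Along the run on $w^\delta$, a variable has value $V+\sum_j r_j\delta^j$. The sum ranges over the delays in which it has run since its last reset, and $V$ is the value computed from the unperturbed delays along the same transitions.

For small $\delta>0$, the sum has the sign $\eta$ of its first nonzero rate. If there is no such rate, the variable equals its last reset constant. Otherwise each atom is constant or is equivalent to $\eta V\ge\eta c$ or $\eta V<\eta c$.

Hence $f^+(w)=\lim_{\delta\downarrow0}f(w^\delta)$ is recognized by a $k$-SHA of size $|\mathcal A|^{O(k)}$. Its locations record the last reset constant $c$ and the sign $\eta$ of each variable, and its variables store $\eta V$. On entering the first location in which a variable moves after a reset, it records $\eta$ and resets that variable to $\eta c$.

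Run Algorithm 1 on $f^+$. For a query $w$ whose delays have least common denominator $N$, use the answer $f(w^\delta)$ with $\delta=1/(4NM)$. If $n$ is valid for the new automaton, each sum above has absolute value less than $1/N$ and is dominated by its first nonzero term. The answer is then $f^+(w)$.

Stable words satisfy $f^+(w)=f(w)$, so the teacher's counterexamples are counterexamples for $f^+$. If the simulated answer on a counterexample agrees with the hypothesis, the guess is invalid, and we double it. The bounds of Theorems 1 and 2 now apply. ∎

### 5.2 Lower bounds

We assume that there is a pseudorandom function family $F_\kappa:\{0,1\}^\ell\to\{0,1\}$ computed by Boolean formulas of depth $O(\log\ell)$. Pseudorandom means that no probabilistic polynomial-time oracle algorithm distinguishes a random member from a random function with non-negligible advantage. Naor and Reingold [24] derive such families from the hardness of factoring Blum integers, and also from the decisional Diffie–Hellman assumption.

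**Theorem 3.** Under this assumption, none of the following classes is exactly learnable in polynomial time, even by a randomized learner whose hypotheses are arbitrary programs that can be evaluated in polynomial time:

(a) 1-SHAs in discrete-time semantics;

(b) 1-SHAs extended by equality guards;

(c) 1-SHAs extended by one clock that always runs, is reset at every transition, and has threshold guards;

(d) SHAs with an unbounded number of variables.

*Proof.* By Barrington's theorem [25], a formula of depth $d$ has a branching program of width five and length at most $4^d$. Pad the program so that it reads its input cyclically. For a polynomial $p=p(\ell)$, this gives a layered finite automaton of polynomial size that reads $L=p\ell$ bits and accepts $u^p$ exactly when $F_\kappa(u)=1$.

Our targets read letters $a_1\cdots a_L\#$ with $a_j\in\{0,1\}$. Their locations simulate this automaton and remember the last bit. The letter $\#$ leads to acceptance only from its accepting states. Let $t_j$ be the delay after $a_j$; the delay before $a_1$ is ignored. Let $\bar j\in\{1,\dots,\ell\}$ be congruent to $j$ modulo $\ell$.

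*The targets.* Choose $R_i$ for $i\le\ell$, and $R_{j,a}$ for $\ell<j\le L$ and $a\in\{0,1\}$, independently and uniformly from $\{1,\dots,2^\ell\}$. After $a_j=a$ with $j>\ell$, the variable $x$ has rate $R_{j,a}$. After $a_i=a$ with $i\le\ell$, it has rate
$$R_i-\sum_{j>\ell,\ \bar j=i}R_{j,a}.$$
Put $c=\sum_iR_i$. Writing $[\cdot]$ for an indicator, the value of $x$ at the letter $\#$ satisfies
$$x-c=\sum_{i\le\ell}R_i(t_i-1)+\sum_{j>\ell}\sum_aR_{j,a}\big(t_j[a_j=a]-t_{\bar j}[a_{\bar j}=a]\big).$$
All coefficients of the random integers vanish exactly when every $t_j=1$ and $a_1\cdots a_L=u^p$ for some $u$. For any other fixed word, $x=c$ has probability at most $2^{-\ell}$.

For (b), guard $\#$ by $x=c$. For (a), use $c\le x<c+1$, which is equivalent because $x$ is an integer.

For (c), use the clock to require $1\le t_j<1+1/(4Lp2^\ell)$ for every $j$, and guard $\#$ by $c-\frac12\le x<c+\frac12$. Rates have absolute value at most $p2^\ell$, so $x$ is within $\frac14$ of the integer obtained by setting every $t_j=1$. The guard tests whether this integer equals $c$.

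For (d), use instead $\ell$ variables with all rates zero. Store $a_i$ in $x_i$ by a reset, and check each later bit $a_j$ against $x_{\bar j}$ by a guard.

Call a word *well formed for $u$* if its letters are $u^p\#$ and its delays $t_j$ are all $1$ in cases (a) and (b), lie in the stated window in case (c), and are arbitrary in case (d). Each target has size polynomial in $\ell$ and answers $F_\kappa(u)$ on such a word. It rejects any other fixed word with probability at least $1-2^{-\ell}$.

*The distinguisher.* Let $w(u)$ be the word with letters $u^p\#$ and all delays $1$. Suppose that a learner succeeds with probability at least $2/3$. We may assume that it submits its output as an equivalence query. Let the polynomial $\tau(\ell)$ bound its time on these targets while all counterexamples have the form $w(u)$.

Given an oracle $G$, simulate the learner for $\tau$ steps. Answer a membership query by $G(u)$ if it is well formed for $u$, and by $0$ otherwise. At an equivalence query, draw $\ell$ uniform strings $u$. If the hypothesis differs from $G(u)$ on some $w(u)$, return that word. Otherwise stop and report "pseudorandom". If the simulation ends in any other way, report "random".

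Let $G=F_\kappa$. The simulation does not depend on the random rates. With probability at least $1-\tau2^{-\ell}$ over those rates, all its answers are correct for the target. A correct hypothesis passes the sampling test, so we report "pseudorandom" with probability at least $2/3-\tau2^{-\ell}$.

Let $G$ be random. Except with negligible probability, every sampled string is new. A hypothesis matches $G$ on $\ell$ new strings with probability $2^{-\ell}$. So we report "pseudorandom" with negligible probability, which contradicts the assumption. ∎

## 6 Conclusion

With a fixed number of variables evolving one at a time, hidden rates, resets and thresholds can be learned in polynomial time from membership and equivalence queries. Continuous time is essential, because it lets the learner perturb a word slightly without changing its run. Under a standard assumption, the restrictions on guards, on simultaneous evolution and on the number of variables are each necessary as well.

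We have treated equivalence queries as an oracle, or replaced them by sampling, and have not given a decision procedure for the equivalence of two SHAs. We also leave open whether the size of the hypotheses can be bounded independently of $m$, and whether the method extends to affine flows $\dot x=ax+b$.
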